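# Randomized Facility Location with Predictions on the Line: The Exact Two-Agent $L_p$ Frontier and a Square-Root Law for $L_2$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study randomized strategyproof (SP) mechanisms that locate one facility on the line, given a prediction of the optimal location, under the expected $L_p$-norm social cost. Chan, Lin and Wang (NeurIPS 2026) determined the deterministic trade-off between consistency and robustness. They left a gap for randomized mechanisms, even with two agents. For two agents and every $p\in(1,\infty)$, we close this gap. The Pareto-optimal pairs of consistency and robustness are exactly

$$\alpha_p(t)=\frac{1-t}{2}+\Big(\frac{1+t^p}{2}\Big)^{1/p},\qquad \beta_p(t)=2^{-1/p}+\frac12\Big(\frac{(1+t)^p+(1-t)^p}{2}\Big)^{1/p},\qquad t\in[0,1].$$

The lower bound holds for every even number of agents, even if the entire profile is predicted. For $p=2$ and guarantees that hold for all numbers of agents, we determine the trade-off near optimal robustness, including its leading constant. As $\delta\to0$, the best consistency at robustness $\frac{1+\sqrt2}{2}+\delta$ is $\frac{1+\sqrt2}{2}-\sqrt\delta+O(\delta^{3/4})$. The earlier mechanism gains at most $\delta$.

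## 1 Introduction

In facility location on the line, agents report their preferred points and a planner chooses one location to serve them all. Each agent wants the facility nearby and may misreport to attract it. Moulin [14] characterized deterministic strategyproof (SP) rules on this domain. Procaccia and Tennenholtz [15] asked how well SP rules approximate a social objective, and showed that randomization helps. Their LRM mechanism returns each extreme report with probability $1/4$ and their midpoint with probability $1/2$. A related rule, centroid random dictatorship (CRD) [10], returns the mean report or a uniformly random report with equal probability.

**Predictions and $L_p$-Norm Social Costs.** A learning-augmented mechanism also receives a prediction of the optimal location [1, 16]. Its *consistency* is its approximation ratio when the prediction is correct, and its *robustness* is its ratio under arbitrary predictions.

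Chan, Lin and Wang [6] found the optimal deterministic trade-off for the $L_p$-norm social cost with $1<p<\infty$. Their randomized mechanism flips a coin between a generalized median and CRD. With two agents it achieves the line $\alpha+\beta=1+2^{1-1/p}$, which is far from their lower bound. For $p=\infty$, Balkanski, Gkatzelis and Shahkarami [3] proved that the corresponding line is optimal. We ask how much better than this coin flip one can do when $p$ is finite.

### 1.1 Our Contributions

**Two Agents: Exact Trade-off.** For every $p\in(1,\infty)$ and $t\in[0,1]$, we give a two-agent mechanism that is $\alpha_p(t)$-consistent and $\beta_p(t)$-robust (Theorem 1). We prove a matching lower bound for all randomized SP mechanisms with any even number of agents (Theorem 2). It assumes neither anonymity nor invariance, and it allows the facility to lie outside the reported interval.

Between its endpoints, the frontier is strictly better than the upper bound of [6] and strictly worse than what their lower bound permits. The table compares consistency values for two agents and $p=2$.

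| Robustness | Lower bound of [6] | Exact value | Upper bound of [6] |
|---|---|---|---|
| $\beta_2(1/4)\approx1.222$ | 1.011 | **1.104** | 1.192 |
| $\beta_2(1/2)\approx1.266$ | 1.006 | **1.041** | 1.148 |
| $\beta_2(3/4)\approx1.332$ | 1.002 | **1.009** | 1.082 |

**Any Number of Agents: A Square-Root Law for $p=2$.** The best robustness that can be guaranteed for all numbers of agents is $\beta_*=(1+\sqrt2)/2$. As $\delta\to0$, we show that giving up $\delta$ in robustness improves the optimal consistency by $\sqrt\delta-O(\delta^{3/4})$ (Theorem 4). The mixture of [6] improves it by at most $\delta$, so its gain is of the wrong order.

Both mechanisms are built in the same way. We describe a lottery by its expected distance to each point of the line, and define this function as a maximum of a few convex functions.

### 1.2 Additional Related Work

**$L_p$-Norm Social Costs.** Feigenbaum, Sethuraman and Ye [9] proved that LRM, with ratio $\beta_p(0)$, is optimal for two agents among shift- and scale-invariant mechanisms. Our Lemma 4 uses their small outward deviation, applied at a nearly extremal profile so that invariance is not needed. Feldman and Wilf [10] proved that CRD is optimal for the expected sum of squares. Their "parameterized boomerang" family contains the weighted forms of LRM and CRD used below. Higher dimensions are treated in [8, 11].

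**Predictions.** The MinMaxP mechanism [1] clips the prediction to the reported interval, and [7] analyzes it under $L_p$ costs. Clipping to a fixed central interval is used for the envy ratio in [2]. Barak [4] studies randomized mechanisms with predictions for the total cost in Euclidean space. As in [3, 6], our lower bound compares a correctly predicted profile with other profiles under the same prediction. As $p\to\infty$, our frontier tends to the line $\alpha+\beta=3$ of [3].

**Distance Functions.** The function $z\mapsto\mathbb E|Y-z|$ is, up to sign, the classical potential of a distribution [5]. Taking maxima of such functions corresponds to taking suprema in the convex order (see [12]).

## 2 Preliminaries

There are $n$ agents with profile $\mathbf x\in\mathbb R^n$. For $p\in(1,\infty)$, the social cost of a location $y$ is $\mathrm{SC}_p(\mathbf x,y)=(\sum_i|x_i-y|^p)^{1/p}$, with minimizer $y^*$. A mechanism maps $\mathbf x$ and a prediction $\pi$ to a random location $Y$.

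A mechanism is *$\beta$-robust* if $\mathbb E\,\mathrm{SC}_p(\mathbf x,Y)\le\beta\,\mathrm{SC}_p(\mathbf x,y^*)$ for all $\mathbf x$ and $\pi$. It is *$\alpha$-consistent* if this holds with factor $\alpha$ whenever $\pi=y^*$. We write $u_+=\max\{u,0\}$, and $\operatorname{med}$ for the median.

The *distance function* of $Y$ is $\varphi(z)=\mathbb E|Y-z|$. It is convex and 1-Lipschitz. With the prediction fixed, let $\varphi_{\mathbf x}$ be the distance function of the output on $\mathbf x$. The mechanism is *SP* if, for every prediction,

$$\varphi_{(z,\mathbf x_{-i})}(z)\le\varphi_{\mathbf x}(z)\qquad\text{for all }\mathbf x,\ i,\ z .$$

It is *group strategyproof* (GSP) if no coalition can misreport so that all its members strictly gain. Applying the SP inequality to one agent at a time gives a known fact [13, 10].

**Lemma 1.** *If the mechanism is SP and $\mathbf x'$ is obtained from $\mathbf x$ by moving some agents to $z$, then $\varphi_{\mathbf x'}(z)\le\varphi_{\mathbf x}(z)$.*

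The next two lemmas are elementary and are proved in Appendix A.

**Lemma 2.** *Let $m\in[a,b]$. A convex function that equals $|z-m|$ outside $[a,b]$ is the distance function of a unique lottery, which is supported in $[a,b]$.*

If half of the agents are at $-1$ and half are at $1$, the ratio of a location $y$ is

$$H(y)=\Big(\frac{|1+y|^p+|1-y|^p}{2}\Big)^{1/p}.$$

If $p=2$ and the profile has mean $0$ and variance $1$, the ratio of $y$ is $h(y)=\sqrt{1+y^2}$.

**Lemma 3.** *Let $Y$ have finite mean and distance function $\varphi$.*

*(a) The function $H''$ is even, positive and integrable on $(-1,1)$. Put $J(\varphi)=H(1)-H'(1)+\frac12\int_{-1}^1\varphi H''$. Then $\mathbb EH(Y)\ge J(\varphi)$, with equality if $|Y|\le1$.*

*(b) We have $\mathbb Eh(Y)=\int_{\mathbb R}\varphi k$, where $k(z)=\frac12(1+z^2)^{-3/2}$.*

Both expressions are affine and monotone in $\varphi$.

## 3 The Two-Agent Frontier

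Fix $t\in[0,1]$ and put $s=(1-t)/2$. Two lotteries on $[-1,1]$ determine the frontier.

For $\tau\in[0,1]$, the first lottery returns $-1,\tau,1$ with probabilities $\frac{1-\tau}4,\frac12,\frac{1+\tau}4$. Its mean is $\tau$. Its distance function on $[-1,1]$ and its ratio are

$$\psi_\tau(z)=\max\Big\{\tfrac{1+\tau}2(1-z),\ \tfrac{1-\tau}2(1+z)\Big\},\qquad J(\psi_\tau)=\frac{H(1)+H(\tau)}2=\beta_p(\tau).\tag{1}$$

The second lottery returns $0$ with probability $s$, and each of $\pm\frac{s}{1-s}$ with probability $\frac{1-s}2$. Its distance function and ratio are

$$\chi_t(z)=\max\{|z|,\ s(1+|z|)\},\qquad J(\chi_t)=s+(1-s)H\Big(\frac s{1-s}\Big)=\alpha_p(t).\tag{2}$$

On $[0,1]$, the function $\beta_p$ is strictly increasing and $\alpha_p$ is strictly decreasing. Moreover, $\alpha_p(0)=\beta_p(0)$ and $\alpha_p(1)=1$.

### 3.1 Upper Bound

**Mechanism 1.** *Given reports $x_1\le x_2$, let*

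$$\ell=x_1+s(x_2-x_1),\qquad u=x_2-s(x_2-x_1),\qquad m=\operatorname{med}\{\ell,\pi,u\}.$$

*Return the lottery with distance function*

$$\varphi(z)=\max\{|z-m|,\ s_1(z-x_1),\ s_2(x_2-z)\},\qquad (s_1,s_2)=\begin{cases}(1-s,\,s),&\pi<\ell,\\ (s,\,s),&\ell\le\pi\le u,\\ (s,\,1-s),&\pi>u.\end{cases}$$

In each case $s_1(x_2-x_1)\le x_2-m$ and $s_2(x_2-x_1)\le m-x_1$. Since $s_1,s_2\in[0,1]$, we get $\varphi(z)=|z-m|$ outside $[x_1,x_2]$, so Lemma 2 applies. The mechanism is LRM when $t=0$ and MinMaxP when $t=1$.

**Theorem 1.** *For two agents and every $p\in(1,\infty)$, Mechanism 1 is GSP, $\alpha_p(t)$-consistent and $\beta_p(t)$-robust.*

*Proof.* **Incentives.** Let one agent report $a$ and let the other have true location $z$. By reflection, assume $z\ge a$. The truthful cost of the second agent is

$$c=\operatorname{med}\{s(z-a),\ z-\pi,\ (1-s)(z-a)\}.$$

Suppose she reports $b$, and let $\ell,m$ refer to the resulting profile.

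- If $b\le z$, her cost is $z-m$. This is at least $c$, because $m$ is nondecreasing in $b$.
- If $b>z$ and $\pi<\ell$, her cost is at least $(1-s)(z-a)\ge c$.
- If $b>z$ and $\pi\ge\ell$, then $m\le\pi$. Her cost is at least $\max\{z-\pi,\ s(z-a)\}\ge c$.

Hence the mechanism is SP. The two truthful costs sum to $x_2-x_1$, which is the minimum possible under any lottery. So the agents cannot both gain, and the mechanism is GSP.

**Ratios.** If $x_1=x_2$, the output is optimal. Otherwise rescale the profile to $(-1,1)$, so that $\ell=-t$ and $u=t$. By symmetry, assume $\pi\ge0$. Jensen's inequality gives $|z-t|\le\psi_t(z)$ on $[-1,1]$. Thus, if $\pi>t$, then $\varphi=\psi_t$ on this interval and the ratio is $\beta_p(t)$.

If $0\le\pi\le t$, then $\varphi(z)=\max\{|z-\pi|,\ s(1+|z|)\}$. This is convex in $\pi$ for each $z$, so the ratio $J(\varphi)$ is convex in $\pi$. At $\pi=0$ we have $\varphi=\chi_t$, which gives consistency $\alpha_p(t)$. At $\pi=t$ we have $\varphi\le\psi_t$ on $[-1,1]$. By convexity, the ratio is at most $\beta_p(t)$ throughout. □

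The same convexity covers intermediate prediction quality. Let $\eta=2^{1/p}|\pi-y^*|/\mathrm{SC}_p(\mathbf x,y^*)$ be the normalized error of [6], which equals $|\pi|$ after rescaling. For $t>0$, the ratio is at most $\alpha_p(t)+(\beta_p(t)-\alpha_p(t))\min\{1,\eta/t\}$.

### 3.2 Lower Bound

**Theorem 2.** *Let $p\in(1,\infty)$ and let $n$ be even. Every randomized SP mechanism for $n$ agents has robustness at least $\beta_p(0)$. If it is $\beta_p(t)$-robust for some $t\in[0,1]$, then its consistency is at least $\alpha_p(t)$. Both statements remain true if the prediction specifies the entire profile.*

Fix an SP mechanism with finite robustness $\beta$. For $a<b$, let $\varphi_{a,b}$ be its distance function when the first $n/2$ agents report $a$ and the others report $b$. Throughout, the prediction is the one that is correct for $(a,b)=(-1,1)$. Its form plays no role. Define

$$\sigma=\sup_{a<b}\frac{\varphi_{a,b}(a)}{b-a},\qquad \sigma'=\sup_{a<b}\frac{\varphi_{a,b}(b)}{b-a}.$$

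Robustness makes both numbers finite, and the triangle inequality gives $\sigma+\sigma'\ge1$. For $a<z\le b$, Lemma 1 and the triangle inequality give

$$\varphi_{a,b}(z)\ge\varphi_{a,z}(z)\ge(z-a)-\varphi_{a,z}(a)\ge(1-\sigma)(z-a).\tag{3}$$

Symmetrically, $\varphi_{a,b}(z)\ge(1-\sigma')(b-z)$ for $a\le z<b$.

The key step is that a robust mechanism cannot strongly disfavor one group on any of these profiles.

**Lemma 4.** *If $\sigma\ge\frac12$, then $\beta\ge\beta_p(\tau)$ for $\tau=\min\{2\sigma-1,1\}$. The same holds for $\sigma'$.*

*Proof.* Let $\varepsilon\in(0,1)$. Choose $a<b$ with $\varphi_{a,b}(a)\ge(\sigma-\varepsilon^2)(b-a)$, and put $a'=a-\varepsilon(b-a)$. Consider the convex function

$$g(z)=\varphi_{a',b}(z)-\sigma(b-z).$$

The definition of $\sigma$ gives $g(a')\le0$. Lemma 1 gives $\varphi_{a',b}(a)\ge\varphi_{a,b}(a)$, so $g(a)\ge-\varepsilon^2(b-a)$.

The chord of $g$ over $[a',a]$ therefore has slope at least $-\varepsilon$. By convexity, $g\ge-2\varepsilon(b-a)$ on $[a,b]$. Since $g$ is $(1+\sigma)$-Lipschitz, we also have $g\ge-(2+\sigma)\varepsilon(b-a)$ on $[a',a]$.

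Rescale $[a',b]$ to $[-1,1]$ and combine these bounds with (3). On $[-1,1]$, the rescaled distance function is at least

$$\max\{\sigma(1-z),\ (1-\sigma)(1+z)\}-2(2+\sigma)\varepsilon\ \ge\ \psi_\tau(z)-2(2+\sigma)\varepsilon .$$

Apply Lemma 3(a) and let $\varepsilon\to0$. By (1), $\beta\ge\beta_p(\tau)$. The argument for $\sigma'$ is the mirror image. □

*Proof of Theorem 2.* One of $\sigma,\sigma'$ is at least $\frac12$, so Lemma 4 gives $\beta\ge\beta_p(0)$.

Now let $\beta\le\beta_p(t)$. The case $t=1$ is trivial, so assume $t<1$. Since $\beta_p$ is strictly increasing, Lemma 4 forces $\sigma,\sigma'\le\frac{1+t}2=1-s$.

Let $\varphi=\varphi_{-1,1}$. By (3) and its mirror image, $\varphi(z)\ge s(1+|z|)$ on $[-1,1]$. The even function $\bar\varphi(z)=\frac12(\varphi(z)+\varphi(-z))$ satisfies the same bound. It is also at least $|z|$, by the triangle inequality. Hence $\bar\varphi\ge\chi_t$ on $[-1,1]$.

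Since $H''$ is even, the ratio on this correctly predicted profile is at least

$$J(\varphi)=J(\bar\varphi)\ge J(\chi_t)=\alpha_p(t).\qquad\square$$

**Corollary 1.** *For two agents and $p\in(1,\infty)$, an $\alpha$-consistent and $\beta$-robust randomized SP mechanism exists if and only if $\alpha\ge\alpha_p(t)$ and $\beta\ge\beta_p(t)$ for some $t\in[0,1]$.*

### 3.3 Comparison with Earlier Bounds

Let $0<t<1$. The function $\alpha_p+\beta_p$ is strictly convex and equals $1+2^{1-1/p}$ at both endpoints. So the frontier lies strictly below the two-agent upper bound of [6].

In our notation, the lower bound in [6, Theorem 4] is the curve $(H(s),H(t))$. We have $\alpha_p(t)>H(s)$ by (2) and strict convexity, and $\beta_p(t)>H(t)$ by (1). So that bound is not tight either.

Since $H''>0$, equality in Theorem 2 forces $\bar\varphi=\chi_t$ on $[-1,1]$. On the correctly predicted profile $(-1,1)$, every optimal mechanism must therefore put total probability $\frac{1+t}2$ on the points $\pm\frac{1-t}{1+t}$. In particular, no mechanism that only returns a report, the midpoint or the prediction reaches the interior of the frontier.

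The restriction to two agents in Theorem 1 cannot simply be dropped. Following [6], place $n-1$ agents at $0$ and one at $1$, with $\pi=y^*>0$. A 1-consistent SP mechanism returns $\pi$. By Lemma 1, it still does so after the last agent moves to $\pi$. Its robustness is then at least $(n-1)^{1/p}$.

## 4 Any Number of Agents

In this section $p=2$ and $\beta_*=\beta_2(0)=(1+\sqrt2)/2$. We show that near optimal robustness, the two-agent curve can be matched to leading order for every $n$. All constants in $O(\cdot)$ are absolute. In particular, they do not depend on $n$ or on the profile.

### 4.1 Upper Bound

The lottery of Mechanism 1 jumps when $\pi$ crosses $\ell$ or $u$. With more agents, an agent between the extremes could exploit such a jump. We therefore make the transition gradual.

Fix $0<t\le1/144$ and set

$$\omega=t/\sqrt2,\qquad \gamma=\tfrac12-\omega\ge\tfrac13,\qquad \rho=\sqrt t/4\ge3t .$$

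For $v\in(0,1]$, let $q(v)$ be the $\lceil nv\rceil$-th smallest report. Let $X,X_1,X_2,X_3$ be the values of $q$ at uniform points of $(0,1]$, $(0,\gamma]$, $(\gamma,1-\gamma]$ and $(1-\gamma,1]$, respectively. Denote their laws by $\nu,\nu_1,\nu_2,\nu_3$ and their means by $\mu,\mu_1,\mu_2,\mu_3$. Then $X_1\le X_2\le X_3$ always, and $\nu=\gamma\nu_1+2\omega\nu_2+\gamma\nu_3$.

Put $\Delta=\mu_3-\mu_1$, which is positive unless all reports coincide. Define two tilted distributions

$$\nu^+=\nu+t(\nu_2-\nu_1),\qquad \nu^-=\nu+t(\nu_2-\nu_3),$$

with means $\mu^+$ and $\mu^-$. All these distributions give each rank a weight that does not depend on the profile. The weights are at most $3/n$ under $\nu_1$ and $\nu_3$, and at least $(1-3t)/n$ under $\nu^\pm$.

Finally, let

$$P(z)=\mathbb E(X-z)_+,\qquad Q(z)=\mathbb E(z-X)_+ .$$

Define $P^\pm,Q^\pm$ and $P_j,Q_j$ in the same way from $\nu^\pm$ and $\nu_j$. Since $P-Q=\mu-z$, we have

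$$\max\{P,Q\}=\tfrac12\mathbb E|X-z|+\tfrac12|\mu-z|,\tag{4}$$

which is the distance function of CRD. The analogous identity holds for $\nu^\pm$.

**Mechanism 2.** *If all reports coincide, return that point. Otherwise let*

$$\theta=\operatorname{med}\Big\{0,\ \frac12+\frac{\pi-\mu}{2\sqrt t\,\Delta},\ 1\Big\},$$

$$A=\theta P^++(1-\theta)(P^--\rho Q),\qquad B=(1-\theta)Q^-+\theta(Q^+-\rho P).$$

*Return the lottery with distance function $\varphi=\max\{A,\ B,\ P^-,\ Q^+\}$.*

Reflecting the line exchanges $P$ with $Q$, $\nu^+$ with $\nu^-$, $\theta$ with $1-\theta$, and $A$ with $B$. The mechanism also commutes with shifts and positive scalings.

**Theorem 3.** *For $p=2$, every $n$ and every $0<t\le1/144$, Mechanism 2 is SP, $\big(\beta_*+\frac{t^2}4+O(t^3)\big)$-robust and $\big(\beta_*-\frac t2+O(t^{3/2})\big)$-consistent.*

We prove the three claims in turn. Lemmas 5 and 6 are proved in Appendix B.

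**Lemma 5.** *The function $\varphi$ is the distance function of a lottery supported between the extreme reports. Moreover, at every $z$:*

*(a) $0\le P^+-P^-\le t\Delta$ and $0\le Q^--Q^+\le t\Delta$;*

*(b) $P^+-P^-+\rho Q\ge t\Delta$;*

*(c) $Q(z)\ge(z-\mu_1)/3$, and $Q(z)\le\Delta$ if $z\le\mu^+$.*

#### Incentive Analysis

**Proposition 1.** *Mechanism 2 is SP.*

*Proof.* Fix $\pi$, an agent's true location $z$, and the other reports. Let $F(y)$ be the value of $\varphi(z)$ when the agent reports $y$. Primes denote derivatives in $y$.

The function $F$ is piecewise rational with finitely many pieces. It is continuous; at a unanimous profile, this follows from the support claim in Lemma 5. It therefore suffices to show that, apart from finitely many points, $F'(y)\le0$ for $y<z$ and $F'(y)\ge0$ for $y>z$.

After excluding finitely many points, we may assume three things near $y$. The agent has a fixed rank; $F$ equals one fixed term of the maximum; and either $\theta\equiv0$, $\theta\equiv1$ or $0<\theta<1$.

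The derivatives of $P^\pm(z)$ vanish for $y<z$ and are positive for $y>z$. Those of $Q^\pm(z)$ are negative for $y<z$ and vanish for $y>z$. So these functions have the required signs, and by reflection only the case $F=A$ remains.

If $\theta\equiv1$, then $F=P^+$. If $\theta\equiv0$, then $A\le P^-$, so $F=P^-$. Assume therefore that $0<\theta<1$.

Put $\xi=(\pi-\mu)/\Delta$, so that $|\xi|<\sqrt t\le1/12$. We have $\xi'=-(1/n+\xi\Delta')/\Delta$ and $|\Delta'|\le3/n$. Hence

$$\frac1{4\sqrt t\,n\Delta}\le-\theta'\le\frac3{4\sqrt t\,n\Delta}.$$

With $G=P^+-P^-+\rho Q$, differentiation gives

$$A'=\theta(P^+)'+(1-\theta)(P^-)'-(1-\theta)\rho Q'+G\theta'.$$

**Case 1: $y<z$.** Here $(P^\pm)'=0$ and $Q'=-1/n$. By Lemma 5(b),

$$A'\le\frac\rho n-\frac{t\Delta}{4\sqrt t\,n\Delta}=0 .$$

**Case 2: $y>z$.** Here $(P^\pm)'\ge(1-3t)/n$ and $Q'=0$. Because $A$ attains the maximum, $Q^+\le A\le P^+$, and so $z\le\mu^+$. Lemma 5(a) and (c) give $G\le(t+\rho)\Delta\le\sqrt t\,\Delta/3$. Therefore

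$$A'\ge\frac{1-3t}n-\frac1{4n}>0.\qquad\square$$

For the two ratio bounds, normalize a non-unanimous profile to $\mu=0$ and $\mathbb EX^2=1$. Jensen's inequality gives $\mathbb Eh(X)\le\sqrt2$ and

$$\mu_1^2+\mu_3^2\le1/\gamma,\qquad\text{and hence}\qquad\Delta^2\le2/\gamma=4+O(t).\tag{5}$$

#### Robustness Analysis

**Proposition 2.** *Mechanism 2 is $\big(\beta_*+\frac{t^2}4+O(t^3)\big)$-robust.*

*Proof.* By Lemma 5(a), both $A$ and $P^-$ are at most $\theta P^++(1-\theta)P^-$. Likewise, both $B$ and $Q^+$ are at most $\theta Q^++(1-\theta)Q^-$. Thus

$$\varphi\le\theta\max\{P^+,Q^+\}+(1-\theta)\max\{P^-,Q^-\}.$$

By Lemma 3(b), identity (4) and reflection, it suffices to bound

$$R=\tfrac12\Big(h(\mu^+)+\mathbb Eh(X)+t\,\mathbb Eh(X_2)-t\,\mathbb Eh(X_1)\Big).$$

Write $\mu_2=\mu_1+\lambda\Delta$ with $\lambda\in[0,1]$. Then $\mu^+=t\lambda\Delta$. The equation $\gamma(\mu_1+\mu_3)+2\omega\mu_2=0$ becomes

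$$\mu_1+\mu_3=\sqrt2\,t(1-2\lambda)\Delta .$$

Let $S=h(\mu_1)+h(\mu_3)$. Since $h$ is convex and $X_2\in[\mu_1,\mu_3]$,

$$\mathbb Eh(X_2)-\mathbb Eh(X_1)\le\lambda\big(h(\mu_3)-h(\mu_1)\big)=\frac{\lambda\Delta(\mu_1+\mu_3)}S .$$

Using $h(y)\le1+y^2/2$, we obtain

$$R\le\beta_*+\frac{t^2}2W,\qquad\text{where}\quad W=\Delta^2\Big(\frac{\lambda^2}2+\frac{\sqrt2\,\lambda(1-2\lambda)}S\Big).$$

It remains to show that $W\le\frac12+O(t)$.

**Case 1: $\lambda\ge\frac12$.** By (5) and concavity of the square root, $S\le2\sqrt{1+1/(2\gamma)}=2\sqrt2+O(t)$. The bracket in $W$ is therefore at most $\frac12\lambda(1-\lambda)+O(t)\le\frac18+O(t)$. The claim follows from (5).

**Case 2: $\lambda<\frac12$.** The triangle inequality for the vectors $(1,\mu_3)$ and $(1,-\mu_1)$ gives $S\ge\sqrt{4+\Delta^2}$. Since $\Delta^2/\sqrt{4+\Delta^2}$ increases with $\Delta$, (5) gives $\Delta^2/S\le\sqrt2+O(t)$. Hence

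$$W\le2\lambda^2+2\lambda(1-2\lambda)+O(t)=2\lambda(1-\lambda)+O(t)\le\tfrac12+O(t).\qquad\square$$

#### Consistency Analysis

Put $d=\sqrt2-\mathbb Eh(X)\ge0$, so that CRD has ratio $\beta_*-d/2$ on the profile. If $d$ is small, the profile is close to two equal clusters.

**Lemma 6.** $\mathbb E|X_1+1|+\mathbb E|X_3-1|=O(\sqrt d)$.

In particular, $\mu_1=-1+O(\sqrt d)$, $\mu_3=1+O(\sqrt d)$ and $\Delta=2+O(\sqrt d)$.

**Proposition 3.** *Mechanism 2 is $\big(\beta_*-\frac t2+O(t^{3/2})\big)$-consistent.*

*Proof.* A correct prediction means $\pi=\mu=0$, so $\theta=\frac12$. We compare $\varphi$ with the distance function $\varphi_0$ of CRD. By (4), $\varphi_0$ equals $P$ for $z\le0$ and $Q$ for $z\ge0$.

Consider $z\le0$. Both $B$ and $Q^+$ are at most $Q^-=P^-+z-\mu^-$. Also,

$$A-P^-=\tfrac12(P^+-P^--\rho Q)\le t\Delta/2 .$$

By Lemma 5(a) and (c), $A-P^-\le0$ whenever $z\ge z_0:=\mu_1+12\sqrt t\,\Delta$. Since $P^--P=t(P_2-P_3)$, it follows that

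$$\varphi-\varphi_0\le t(P_2-P_3)+\frac{t\Delta}2\mathbf 1[z<z_0]+(z-\mu^-)_+\qquad(z\le0).\tag{6}$$

Define

$$g(y)=\int_{-\infty}^0(y-z)_+k(z)\,dz,\qquad K=\int_{-\infty}^{-1}k(z)\,dz .$$

The function $g$ is convex and 1-Lipschitz. Direct integration gives

$$g(1)=1,\qquad g(-1)=\frac{\sqrt2-1}2,\qquad K=\frac12-\frac1{2\sqrt2}.$$

We have $z_0=-1+O(\sqrt d+\sqrt t)$, $|\mu^-|\le t\Delta=O(t)$ and $k\le\frac12$. Integrating (6) against $k$ therefore yields

$$\int_{-\infty}^0(\varphi-\varphi_0)k\le t\Big(\mathbb Eg(X_2)-\mathbb Eg(X_3)+K+O(\sqrt d+\sqrt t)\Big).$$

By reflection, the integral over $z\ge0$ satisfies the same bound with $-X_2$ and $-X_1$ in place of $X_2$ and $X_3$.

By Lemma 6, both $\mathbb Eg(X_3)$ and $\mathbb Eg(-X_1)$ equal $g(1)+O(\sqrt d)$. The function $g(y)+g(-y)$ is even and convex, and $|X_2|\le\max\{|\mu_1|,|\mu_3|\}\le1+O(\sqrt d)$. Thus

$$\mathbb E[g(X_2)+g(-X_2)]\le g(1)+g(-1)+O(\sqrt d).$$

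Add the two integrals and use $g(-1)-g(1)+2K=-\frac12$. For an absolute constant $C$, the ratio of the mechanism is at most

$$\beta_*-\frac d2-\frac t2+Ct\sqrt d+Ct^{3/2}.$$

Finally, $Ct\sqrt d-d/2\le C^2t^2/2$, which proves the claim. □

Propositions 1–3 together prove Theorem 3.

### 4.2 Lower Bound and the Square-Root Law

For $p=2$, let $\alpha^*(\beta)$ be the infimum of all $\alpha$ for which some randomized SP mechanism is $\alpha$-consistent and $\beta$-robust for every number of agents.

**Theorem 4.** *There are absolute constants $C,\delta_0>0$ such that, for $0<\delta\le\delta_0$,*

$$\beta_*-\sqrt\delta\ \le\ \alpha^*(\beta_*+\delta)\ \le\ \beta_*-\sqrt\delta+C\delta^{3/4}.$$

*The same bounds hold for each fixed even number of agents.*

*Proof.* The equation $\beta_2(t)=\beta_*+\delta$ gives $t=2\sqrt{\delta+\delta^2}$. By Theorem 2, the consistency is at least

$$\alpha_2(t)=\beta_*-\sqrt{\delta+\delta^2}+\sqrt2\,\delta\ \ge\ \beta_*-\sqrt\delta .$$

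For the upper bound, apply Theorem 3 with $t=2\sqrt\delta\,(1-c\sqrt\delta)$. If $c$ is a large enough constant and $\delta$ is small enough, the robustness is at most $\beta_*+\delta$. The consistency is then at most $\beta_*-\sqrt\delta+O(\delta^{3/4})$. □

For comparison, suppose the mixture of [6] runs its generalized median with probability $\lambda$. Consider two equal clusters, and note that $\sqrt2-\beta_*=\beta_*-1$. With a distant prediction, the mixture has ratio $\beta_*+\lambda(\beta_*-1)$. With the correct prediction, it has ratio at least $\beta_*-\lambda(\beta_*-1)$. At robustness $\beta_*+\delta$, its consistency is therefore at least $\beta_*-\delta$.

## 5 Conclusions

We determined the randomized consistency–robustness frontier on the line for two agents and every $p\in(1,\infty)$. For $p=2$, we showed that the same curve gives the leading term of the optimal trade-off near optimal robustness, uniformly over the number of agents.

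The full frontier for more than two agents remains open, as does an analogue of Theorem 4 for $p\ne2$. We also do not know the true order of the error term in Theorem 4.

## A Omitted Proofs for Section 2

*Proof of Lemma 2.* Let $\varphi$ be the given function. Its right derivative $\varphi'_+$ is nondecreasing and right-continuous, and equals $-1$ to the left of $a$ and $1$ from $b$ on. So $(1+\varphi'_+)/2$ is the distribution function of a lottery $Y$ on $[a,b]$.

The right derivative of $\mathbb E|Y-z|$ is $2\Pr[Y\le z]-1$. This gives uniqueness, and shows that $\mathbb E|Y-z|-\varphi(z)$ is constant. The constant equals $\mathbb EY-m$ for $z<a$ and $m-\mathbb EY$ for $z>b$. Hence it is zero. □

*Proof of Lemma 3.* (a) The function $H$ is even, convex and continuously differentiable. On $(-1,1)$,

$$H''(z)=(p-1)H(z)^{1-2p}(1-z^2)^{p-2},$$

which is even, positive and integrable. Define

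$$\tilde H(y)=H(1)-H'(1)+\frac12\int_{-1}^1|y-z|H''(z)\,dz .$$

Then $\tilde H(1)=H(1)$ and $\tilde H'=H'$ on $(-1,1)$, so $\tilde H=H$ on $[-1,1]$. Outside this interval, $\tilde H$ follows the tangents of $H$ at $\pm1$, so $\tilde H\le H$. Taking expectations proves (a).

(b) We have $k=h''/2$, and $h'(y)\to\pm1$ as $y\to\pm\infty$. So $y\mapsto\int|y-z|k(z)\,dz$ has derivative $h'(y)$. Its value at $0$ is $1$, and hence it equals $h$. Taking expectations proves (b). □

## B Omitted Proofs for Section 4

*Proof of Lemma 5.* (a) We have $P^+-P^-=t(P_3-P_1)$. The map $x\mapsto(x-z)_+$ is nondecreasing and 1-Lipschitz, and $X_1\le X_3$. Hence $0\le P_3-P_1\le\Delta$. The claim for $Q^\pm$ follows by reflection.

(b) Since $Q\ge\gamma Q_1\ge Q_1/3$, we have $P_3-P_1=\Delta+Q_3-Q_1\ge\Delta-3Q$. Multiply by $t$ and use $\rho\ge3t$.

(c) First, $Q\ge Q_1/3\ge(z-\mu_1)/3$. Next, $\nu^+$ is a mixture of $\nu_1,\nu_2,\nu_3$, so $\mu^+\le\mu_3$. For $z\le\mu^+$ this gives $Q(z)\le Q(\mu_3)$. Now $Q_1(\mu_3)=\Delta$ because $X_1\le\mu_3$. Also $Q_2(\mu_3),Q_3(\mu_3)\le\Delta$ because $X_2,X_3\ge\mu_1$. Thus $Q(\mu_3)\le\Delta$.

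It remains to check the hypotheses of Lemma 2. Let $x_{(j)}$ be the $j$-th smallest report and $w_j$ the weight of rank $j$ under $\nu^-$. Then

$$P^-(z)-\rho Q(z)=\mu^--z+\sum_j\Big(w_j-\frac\rho n\Big)(z-x_{(j)})_+ .$$

This is convex because $w_j\ge(1-3t)/n\ge\rho/n$. Hence $A$ is convex, $B$ is convex by reflection, and so $\varphi$ is convex.

Let $m=\theta\mu^++(1-\theta)\mu^-$, which lies between the extreme reports. For $z\le x_{(1)}$ we have

$$A=m-z,\qquad P^-=\mu^--z\le m-z,\qquad B\le0,\qquad Q^+=0 .$$

So $\varphi(z)=m-z$ there. By reflection, $\varphi(z)=z-m$ for $z\ge x_{(n)}$. □

*Proof of Lemma 6.* Since $\mathbb E[h(X)^2]=2$, we have $\mathbb E(h(X)-\sqrt2)^2=2\sqrt2\,d$. For every real $x$,

$$\big||x|-1\big|=\frac{h(x)+\sqrt2}{|x|+1}\,\big|h(x)-\sqrt2\big|\le(1+\sqrt2)\big|h(x)-\sqrt2\big| .$$

Let $e=\mathbb E|X-\operatorname{sgn}X|$, with $\operatorname{sgn}0=1$. By the Cauchy–Schwarz inequality, $e=O(\sqrt d)$.

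Since $\mathbb EX=0$, we have $|\mathbb E\operatorname{sgn}X|\le e$. The function $\operatorname{sgn}q(v)$ is nondecreasing with values $\pm1$, so

$$\int_0^1\big|\operatorname{sgn}q(v)-\operatorname{sgn}(v-\tfrac12)\big|\,dv=|\mathbb E\operatorname{sgn}X|\le e .$$

Therefore $\int_0^1|q(v)-\operatorname{sgn}(v-\frac12)|\,dv\le2e$. Restricting this integral to $(0,\gamma]\cup(1-\gamma,1]$ gives

$$\mathbb E|X_1+1|+\mathbb E|X_3-1|\le2e/\gamma\le6e=O(\sqrt d).\qquad\square$$
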